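# When Is Speedup Possible in Personalized Federated LSA? The Minimax Risk and the Price of Unknown Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider personalized federated linear stochastic approximation (LSA), in which each of $N$ agents holds $T$ noisy samples of its own linear system. A linear speedup in $N$ eventually requires $T$ to be so small that no agent could learn alone, and existing personalized guarantees stop before this point. We determine the minimax mean squared error, including in this regime, as a function of $N$, $T$, the conditioning, the noise, and the heterogeneity of both the operators and the solutions. Our bounds match up to universal constants under a mild condition on the dimension. As the operators spread apart, the optimal speedup passes through the orders $N$, $\sqrt N$, $N^{1/\Theta(j)}$ and $\log N$. We then show that adaptation to unknown heterogeneity is impossible in general: there are two heterogeneity levels that each allow a speedup of $\sqrt N$, while a method that must handle both obtains at most $N^{1/4}$. For temporal difference learning, we determine the dependence on the horizon up to one logarithm.

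## 1 Introduction

Linear stochastic approximation solves a linear system from noisy observations of its coefficients. Its best-known instance is temporal difference (TD) learning. When many agents face related systems, collaboration may divide the number of samples each one needs by the number of agents. In the personalized problem, each agent must also end up close to its own solution.

Labbi, Mangold and Moulines (2026) asked whether one method can obtain a speedup when it is possible, and personalize in all cases, without knowing the heterogeneity. They measure heterogeneity by the spread $\zeta$ of the operators and the variance $\Delta$ of the solutions. For their algorithm PF-LSA, they prove a linear speedup when $\Delta$ is negligible and $\zeta$ is below half the contraction constant $a$. Otherwise they prove a single-agent rate, inflated by a factor $1+\zeta^2/a^2$.

With matrices normalized to norm one, these guarantees become informative only at $T\gtrsim a^{-2}$. A linear speedup at accuracy $\epsilon$ and noise level $\sigma$ means $T\approx\sigma^2/(a^2N\epsilon)$, which is below $a^{-2}$ as soon as $N>\sigma^2/\epsilon$. For a large federation, two questions therefore remain. When is a speedup possible at all? Can one method always find it?

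We answer both. Our contributions are the following.

- **The minimax risk.** We give a formula for it in all the parameters $(N,T,a,\sigma,\zeta,\Delta)$ (Theorem 4.3). The lower bound holds for every estimator, even a centralized one. The upper bound is attained by a polynomial-time method, PF-EG, built on local extragradient steps.
- **The optimal speedup.** At accuracy $\epsilon\gg\Delta$, the speedup is linear up to $\sigma^2\epsilon/\Delta^2$ agents, whatever $\zeta$ is. Beyond that size, it ranges from linear to logarithmic according to $\zeta$ (Corollary 4.4).
- **The limits of adaptation.** One method that knows neither $\zeta$ nor $\Delta$ is optimal when $\zeta\le a$ or $T\ge a^{-2}$ (Theorem 4.5). Outside these ranges, every method loses a power of $N$ somewhere (Theorem 4.6).
- **TD learning.** Heterogeneity of the solutions is amplified by the ratio of the effective horizon to $T$, up to a factor $\log N$ (Theorem 5.1).

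Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 presents the algorithm and the main results, and Section 5 treats TD learning. All proofs are in the appendices.

## 2 Related Work

**Personalized federated learning.** Let $v$ be the error of an agent working alone. Chen et al. (2023) obtain the minimax rate $v/N+\min\{\Delta,v\}$ for strongly convex losses, and Duan and Wang (2023) give adaptive procedures. They treat the conditioning as a constant and assume that each agent's empirical problem is well posed. Even et al. (2022) match upper and lower bounds for known similarities; their strongly convex lower bound is for condition number one. For linear systems, Zhang and Azizan (2025) and Labbi et al. (2026) give adaptive upper bounds. Our formula reduces to $v/N+\min\{\Delta,v\}$, truncated at one, when $T\ge a^{-2}$. Below that threshold it contains a new term, which can exceed $v/N+\Delta$ by an arbitrarily large factor.

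**Federated LSA and local training.** Wang et al. (2024), Mangold et al. (2024) and Zhu et al. (2025) learn one shared solution, and bound or correct the drift caused by local steps. We use this drift, because the root of the averaged operator can be far from most agents' solutions. Charles and Konečný (2021) observed that local steps replace a quadratic problem by a better-conditioned one. Our local step is the extragradient step of Korpelevich (1976) in the hybrid proximal form of Solodov and Svaiter (1999). Kovalev et al. (2022) use such steps to save communication under operator similarity.

**Lower bounds and adaptation.** We use the duality between polynomial approximation and moment matching (Lepski et al., 1999; Cai and Low, 2011). Tian et al. (2017) and Vinayak et al. (2019) found resolutions $1/T$ and $1/\sqrt{T\log N}$ for learning the distribution of $N$ coins from $T$ tosses each. The same scales appear in our logarithmic regime. Our square-root regime is related to the threshold for many weak instruments with a common coefficient (Mikusheva and Sun, 2022). Adaptation is known to be costly for one target task when the relevance of each source is unknown (Hanneke and Kpotufe, 2022; Hanneke and Xu, 2026; Chakraborty and Maity, 2026). Our obstruction concerns the error averaged over all agents, with only two scalars unknown.

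## 3 Background on Personalized Federated Linear Stochastic Approximation

Agent $c\in[N]$ observes $T$ i.i.d. copies of a pair $(A_c,b_c)\in\mathbb R^{d\times d}\times\mathbb R^d$ with mean $(\bar A_c,\bar b_c)$. Agents are independent, and agent $c$ seeks the solution $\theta_c^\star$ of $\bar A_c\theta=\bar b_c$. We take $d\ge2$, $0<a\le1/2$ and $\sigma\ge1$, and assume the following for every $c$.

**A1.** $\|A_c\|\le1$ almost surely, and $\langle u,\bar A_cu\rangle\ge a\|u\|^2$ for all $u$.

**A2.** $\|\theta_c^\star\|\le1$ and $\mathbb E\|A_c\theta_c^\star-b_c\|^2\le\sigma^2$.

The stability assumption of Labbi et al. (2026) implies the second inequality in A1. Conversely, A1 gives $\mathbb E\|(I-\eta A_c)u\|^2\le(1-\eta a/2)^2\|u\|^2$ for $\eta\le a$.

General bounds $\|A_c\|\le C_A$ and $\|\theta_c^\star\|\le B$ reduce to ours by rescaling. The condition on $\sigma$ then reads $\sigma\ge C_AB$: the noise budget covers the noise that a random matrix can itself create.

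Let $\bar A$ and $\bar\theta$ be the averages of the $\bar A_c$ and of the $\theta_c^\star$. For $0<\zeta\le2$ and $\Delta\ge0$, let $\mathcal P(\zeta,\Delta)$ be the set of instances satisfying A1, A2 and
$$\max_c\|\bar A_c-\bar A\|\le\zeta,\qquad \frac1N\sum_c\|\theta_c^\star-\bar\theta\|^2\le\Delta .$$
The value $\zeta=2$ imposes no constraint on the operators. Writing $|u|_N^2=\frac1N\sum_c\|u_c\|^2$, we define the minimax risk
$$\mathfrak R(\zeta,\Delta)=\inf_{\hat\theta}\ \sup_{\mathcal P(\zeta,\Delta)}\mathbb E|\hat\theta-\theta^\star|_N^2 .$$
The infimum runs over all randomized functions of the $NT$ samples. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only. Finally, we set
$$v=\frac{\sigma^2}{a^2T}.$$

## 4 The PF-EG Algorithm and the Minimax Risk

### 4.1 Local Steps Reduce the Heterogeneity Error

The root of the averaged system is
$$\bar\theta+\bar A^{-1}\frac1N\sum_c(\bar A_c-\bar A)(\theta_c^\star-\bar\theta).$$
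Its squared distance to $\bar\theta$ can be of order $\zeta^2\Delta/a^2$, because agents with large operators pull it too strongly. PF-EG (personalized federated extragradient) limits each agent's pull by replacing its operator with the displacement of a local run. A *worker* below is a block of samples from one agent, and different workers use disjoint blocks.

> **Algorithm 1: PF-EG**
>
> **Local run** (reference matrix $A_0$, step size $\eta$, $k$ steps, batch size $m$). Starting from $\theta$, repeat $k$ times
> $$\theta'\leftarrow\theta-\eta(I+\eta A_0)^{-1}g(\theta),\qquad \theta\leftarrow\theta-\eta\,g(\theta').$$
> Each call $g(\cdot)$ averages $A_c(\cdot)-b_c$ over $m$ fresh samples. Return $G$, the initial point minus the final point.
>
> **Server** ($n$ workers, parameter $\mu$). Order the workers uniformly at random as $i_1,i_2,\dots$ and set $Y_0=0$. For $j=1,\dots,\lceil n/2\rceil$, set
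> $$Y_j=\Pi\Big(Y_{j-1}-\tfrac{2}{\mu(j+1)}G_{i_j}(Y_{j-1})\Big),$$
> where $\Pi$ projects onto the unit ball. Call the last iterate $Y$.
>
> **Personalization.** Return $Y$ to every agent, or return $\beta X_c+(1-\beta)Y$, where $X_c$ is a local estimate and $\beta$ is chosen from the data as in Lemma A.1.

**Lemma 4.1 (Local run).** *Assume A1, A2, $\eta\|\bar A_c-A_0\|\le1/2$ and $k\eta a\le1/4$. There is a matrix $M_c$ with $\|M_c\|\le1$ and $\|M_c^k\|\le1-k\eta a/4$ such that, for $\|\theta\|\le1$,*
$$\mathbb EG(\theta)=(I-M_c^k)(\theta-\theta_c^\star),\qquad \mathbb E\|G(\theta)\|^2\le18\sigma^2\big(1+25\eta^2/m\big)^{2k}.$$

Only the mean of the local run has to be stable. Its second moment may grow exponentially, since the server averages over many workers.

**Lemma 4.2 (Server).** *Consider $n$ independent workers whose solutions $\theta_i$ lie in the unit ball, with average $\bar\theta$ and variance $D=\frac1n\sum_i\|\theta_i-\bar\theta\|^2$. Suppose that $\mathbb EG_i(\theta)=Q_i(\theta-\theta_i)$ and $\mathbb E\|G_i(\theta)\|^2\le W$ on the unit ball. Suppose also that $\|Q_i\|\le2$ and $\langle u,Q_iu\rangle\ge\mu\|u\|^2$ for all $u$.*

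*(a) If $\|Q_i-Q_j\|\le\chi$ for all $i,j$, then $\mathbb E\|Y-\bar\theta\|^2\le\dfrac{4\chi^2D}{\mu^2}+\dfrac{8W+16}{\mu^2n}$.*

*(b) If $\|I-Q_i\|\le1$ for all $i$, then $\mathbb E\|Y-\bar\theta\|^2\le\dfrac{4D}{\mu}+\dfrac{8W}{\mu^2n}$.*

### 4.2 Non-Asymptotic Minimax Rates

By these lemmas, a run of total length $k\eta\asymp\tau$ has heterogeneity error of order $\Delta/(a\tau)$. Its variance is governed by
$$\Psi(k,\tau)=\frac{\sigma^2}{a^2\tau^2N}\Big(1+\frac{\tau^2}{kT}\Big)^{2k}.$$
Call $(k,\tau)$ *admissible* if $k$ is an integer with $1\le k\le T/2$ and $0<\tau\le k/\zeta$. With $\inf\emptyset=\infty$, define
$$\mathcal H=\min\Big\{\frac{\zeta^2\Delta}{a^2},\ \inf_{(k,\tau)\text{ admissible}}\Big[\frac{\Delta}{a\tau}+\Psi(k,\tau)\Big]\Big\},\qquad R=\min\Big\{1,\ v,\ \frac vN+\Delta+\mathcal H\Big\}.$$
Our main theorem says that no estimator improves on this trade-off.

**Theorem 4.3 (Minimax risk).** *For all $N,T\ge1$ and all $a,\sigma,\zeta,\Delta$ as above, $\mathfrak R(\zeta,\Delta)\gtrsim R$. If $a^2NT\ge18\log(2d)$, then*
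$$\mathfrak R(\zeta,\Delta)\asymp R .$$

When the condition on $d$ fails, $R\ge1/(18\log(2d))$, so the zero estimator is already optimal up to a factor $O(\log d)$.

We now read off the speedup. Let $T^\star(\epsilon)$ be the smallest $T$ for which $\mathfrak R\le\epsilon$, and put
$$K=\frac\epsilon\Delta,\qquad \tau_\epsilon=\frac1{aK},\qquad \Gamma=\frac{N\Delta^2}{\sigma^2\epsilon}.$$
Thus $\Gamma$ is a rescaled number of agents, and $\tau_\epsilon^2/\Gamma=\sigma^2/(a^2N\epsilon)$ is the sample size under linear speedup.

**Corollary 4.4 (Sample complexity).** *There is a universal constant $C$ such that the following holds whenever $0<C\Delta\le\epsilon\le1/(C\log(2d))$.*

*(a) If $\zeta^2\le a^2K/C$ or $\Gamma\le e^2$, then $T^\star(\epsilon)\asymp1+\sigma^2/(a^2N\epsilon)$.*

*(b) If $\zeta^2\ge Ca^2K$ and $\Gamma\ge e^2$, then $F(\tau_\epsilon/C)\le T^\star(\epsilon)\le\lceil F(C\tau_\epsilon)\rceil$, where*
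$$F(\tau)=\max\Big\{2k,\ \frac{\tau^2}{k(\Gamma^{1/(2k)}-1)}\Big\},\qquad k=\lceil\tau\zeta\rceil .$$

For $\Gamma\ge e^2$ this gives four regimes. Here $\ll$ means smaller by a large enough universal factor.

| Operator heterogeneity | Order of $T^\star(\epsilon)$ | Speedup |
|---|---|---|
| $\zeta/a\ll\sqrt K$ | $1+\tau_\epsilon^2/\Gamma$ | $N$ |
| $\sqrt K\ll\zeta/a\ll K$ | $1+\tau_\epsilon^2/\sqrt\Gamma$ | $\sqrt N$ |
| $\zeta/a=jK$, with $1\le j\le\log\Gamma$ | $j+\tau_\epsilon^2/(j\,\Gamma^{1/\Theta(j)})$ | $N^{1/\Theta(j)}$ |
| $\zeta/a\ge K\log\Gamma$ | $\tau_\epsilon\zeta+\tau_\epsilon^2/\log\Gamma$ | $\log N$ |

**Low-heterogeneity regime.** Take $\epsilon$ to be a large constant multiple of $\Delta$. If $\zeta\le a$, the speedup stays linear until each agent holds $O(1)$ samples. The requirement $T\gtrsim a^{-2}$ disappears.

**High-heterogeneity regime.** At the same accuracy, if $\zeta\ge aK\log\Gamma$, every estimator needs $T\gtrsim a^{-2}/\log\Gamma$. Even with arbitrarily many agents it needs $T\gtrsim\zeta/a$. The scale $\zeta\asymp a$, which separates the two regimes in the analysis of PF-LSA, is therefore a statistical threshold of the problem itself.

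### 4.3 Adaptation to Unknown Heterogeneity

**Theorem 4.5 (One method for both extremes).** *There is a version of PF-EG that uses neither $\zeta$ nor $\Delta$ and satisfies, on every $\mathcal P(\zeta,\Delta)$ and in every dimension,*
$$\mathbb E|\hat\theta-\theta^\star|_N^2\lesssim\min\Big\{1,\ v,\ \frac vN+\Delta+\Delta\min\Big(\frac{\zeta^2}{a^2},\frac1{a\sqrt T}\Big)\Big\}.$$
*For $T=1$, the inner minimum is replaced by $\zeta^2/a^2$.*

This bound matches $R$ when $\zeta\le a$ or $T\ge a^{-2}$. For $\zeta=2$ it is within a factor $O(\sqrt{\log(eN)})$ of $R$ (Appendix C). The intermediate regimes, however, cannot all be attained by one method.

**Theorem 4.6 (Adaptation is impossible).** *Let $d=2$, $\sigma=1$ and $0<s\le1/12$, and suppose that*
$$\max\Big\{2,\frac1{a^2\sqrt N}\Big\}\le T\le\frac{s^4}{8a^2N^{1/4}} .$$
*Then each of the classes*
$$\mathcal P_0=\mathcal P(2a/s,\ 8s^2),\qquad \mathcal P_1=\mathcal P(2a/s^3,\ 8s^4)$$
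*has minimax risk $O(s)$. Yet every estimator has risk at least $1/128$ on some instance of $\mathcal P_0\cup\mathcal P_1$.*

Fix a target $\epsilon<1/128$, take $s$ to be a small multiple of $\epsilon$, and let $N\le a^{-4}/4$ be large. A method that knows the class needs $O(a^{-2}N^{-1/2})$ samples per agent. A method that does not know it needs $\Omega_\epsilon(a^{-2}N^{-1/4})$.

Alternatively, take $s=2N^{-1/16}$ and $T=\lceil a^{-2}N^{-1/2}\rceil$. Then every method exceeds the minimax risk of one of the two classes by a factor $\Omega(N^{1/16})$.

## 5 Application to Personalized Federated TD Learning

**Background on TD learning.** Each agent evaluates a Markov reward process with discount $\gamma$ and rewards $r\in[0,1]$. It observes i.i.d. transitions $(S,r,S')$, where $S$ follows its stationary law. The features satisfy $\|\varphi\|\le1$ and $\mathbb E\varphi(S)\varphi(S)^\top\succeq\nu I$. The TD solution $\theta_c^\star$ solves the system given by
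$$A_c=\varphi(S)\big(\varphi(S)-\gamma\varphi(S')\big)^\top,\qquad b_c=r\,\varphi(S).$$
We assume $\|\theta_c^\star\|\le1$, and set $a=(1-\gamma)\nu$ and $v=1/(a^2T)$.

**Rates for TD learning.** TD tolerates constant step sizes, so ordinary TD steps can serve as the local run. This improves the amplification factor from $1/(a\sqrt T)$ to $1/(aT)$.

**Theorem 5.1 (Personalized federated TD).** *One algorithm, using neither $\zeta$ nor $\Delta$, achieves*
$$\mathbb E|\hat\theta-\theta^\star|_N^2\lesssim\min\Big\{1,\ v,\ \frac vN+\Delta+\Delta\min\Big(\frac{\zeta^2}{a^2},\frac1{aT}\Big)\Big\}.$$
*Conversely, let $\gamma\ge1/2$. Over four-state processes with $d=\nu=1$ and solution variance at most $\Delta$, every estimator has worst-case risk*
$$\gtrsim\min\Big\{1,\ v,\ \frac vN+\Delta+\frac{\Delta}{(1-\gamma)T\log(eN)}\Big\}.$$

In particular, for small $\Delta$, reaching error $O(\Delta)$ requires every agent to hold about one effective horizon of data, up to a factor $\log N$.

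## 6 Conclusion and Perspectives

We have characterized when collaboration speeds up personalized LSA, and by how much. When each agent has at least $a^{-2}$ samples, operator heterogeneity does not affect the minimax rate and adaptation is free. With fewer samples, operator heterogeneity sets the speedup and adaptation has a polynomial price.

We have not determined the exact price of adaptation, or the exact rate for symmetric operators. The TD lower bound leaves a logarithmic gap and does not address the dependence on $\nu$. We have also not treated Markovian sampling or optimized the number of communication rounds.

## References

- Cai, T. and Low, M. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*
- Chakraborty, A. and Maity, S. (2026). The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471.
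- Charles, Z. and Konečný, J. (2021). Convergence and accuracy trade-offs in federated learning and meta-learning. *AISTATS*.
- Chen, S., Zheng, Q., Long, Q. and Su, W. (2023). Minimax estimation for personalized federated learning: an alternative between FedAvg and local training? *JMLR*.
- DeVore, R. and Lorentz, G. (1993). *Constructive Approximation*. Springer.
- Duan, Y. and Wang, K. (2023). Adaptive and robust multi-task learning. *Ann. Statist.*
- Even, M., Massoulié, L. and Scaman, K. (2022). Sample optimality and all-for-all strategies in personalized federated and collaborative learning. arXiv:2201.13097.
- Hanneke, S. and Kpotufe, S. (2022). A no-free-lunch theorem for multitask learning. *Ann. Statist.*
- Hanneke, S. and Xu, M. (2026). When more data doesn't help: limits of adaptation in multitask learning. arXiv:2601.20774.
- Korpelevich, G. (1976). The extragradient method for finding saddle points and other problems. *Ekonomika i Mat. Metody*.
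- Kovalev, D., Beznosikov, A., Borodich, E., Gasnikov, A. and Scutari, G. (2022). Optimal gradient sliding and its application to optimal distributed optimization under similarity. *NeurIPS*.
- Labbi, S., Mangold, P. and Moulines, E. (2026). Best of both worlds in federated LSA: speedup when possible, personalization always. arXiv:2610.11555.
- Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*.
- Mangold, P., Samsonov, S., Labbi, S., Levin, I., Alami, R., Naumov, A. and Moulines, E. (2024). SCAFFLSA: taming heterogeneity in federated linear stochastic approximation and TD learning. *NeurIPS*.
- Mikusheva, A. and Sun, L. (2022). Inference with many weak instruments. *Rev. Econ. Stud.*
- Nemirovski, A. and Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- Solodov, M. and Svaiter, B. (1999). A hybrid approximate extragradient–proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Anal.*
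- Tian, K., Kong, W. and Valiant, G. (2017). Learning populations of parameters. *NeurIPS*.
- Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
- Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.
- Vinayak, R., Kong, W., Valiant, G. and Kakade, S. (2019). Maximum likelihood estimation for learning populations of parameters. *ICML*.
- Wang, H., Mitra, A., Hassani, H., Pappas, G. and Anderson, J. (2024). Federated TD learning with linear function approximation under environmental heterogeneity. *TMLR*.
- Zhang, C. and Azizan, N. (2025). Personalized collaborative learning with affinity-based variance reduction. arXiv:2510.16232.
- Zhu, F., Heath, R. and Mitra, A. (2025). Achieving tighter finite-time rates for heterogeneous federated stochastic approximation under Markovian sampling. arXiv:2504.11645.

## Appendix A: Proofs of the Upper Bounds

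With $x=\tau^2/T$, we have $\Psi(k,\tau)=\frac vN\,x^{-1}(1+x/k)^{2k}$. Hence $\Psi\ge v/N$, and $\Psi$ is nondecreasing in $k$. It is also nondecreasing in $\tau$ for $\tau\ge\sqrt T$, since $2/(1+x/k)\ge1/x$ when $x\ge1$.

### Proof of Lemma 4.1

Put $E=\eta(\bar A_c-A_0)$, so that $\|E\|\le1/2$. Then $\langle u,(I+\eta A_0)u\rangle\ge\|u\|^2/2$, so $P=(I+\eta A_0)^{-1}$ exists and $\|P\|\le2$.

**The mean.** Let $u$ be the current error $\theta-\theta_c^\star$. Without noise, the two half-steps give the errors
$$w=u-\eta P\bar A_cu=P(I-E)u,\qquad M_cu:=u-\eta\bar A_cw .$$
The relation $(I+\eta A_0)(u-w)=\eta\bar A_cu$ gives $M_cu-w=E(u-w)$. Expanding the squares,
$$\begin{aligned}\|M_cu\|^2&=\|u\|^2-2\eta\langle w,\bar A_cw\rangle-\|u-w\|^2+\|M_cu-w\|^2\\&\le\|u\|^2-2\eta a\|w\|^2-\tfrac34\|u-w\|^2\le(1-\eta a)\|u\|^2 .\end{aligned}$$
The last step uses $2\eta a\le3/4$ and $\|w\|^2+\|u-w\|^2\ge\|u\|^2/2$. Thus $\|M_c^k\|\le e^{-k\eta a/2}\le1-k\eta a/4$. The updates are affine and use independent batches, so the mean error after $k$ steps is $M_c^ku$.

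**The second moment.** Let $h=\eta^2/m$ and $U=\|u\|^2+\sigma^2$. Let $\xi$ and $\xi'$ be $\eta$ times the centered noises of the two calls to $g$. By A1 and A2, $\mathbb E\|\xi\|^2\le2hU$.

The intermediate error is $w-P\xi$, and $\|w\|\le3\|u\|$. Therefore $\mathbb E\|\xi'\|^2\le2h(9+8h)U$.

The new error is $M_cu+\eta\bar A_cP\xi-\xi'$. Its three terms are orthogonal in $L^2$, and $\|\eta\bar A_cP\|=\|I-P+EP\|\le4$. So one step multiplies the expectation of $U$ by at most $1+50h+16h^2\le(1+25h)^2$. Initially $\|u\|\le2$ and $U\le5\sigma^2$, which gives
$$\mathbb E\|G\|^2\le8+10\sigma^2(1+25h)^{2k}\le18\sigma^2(1+25h)^{2k}.\qquad\square$$

### Proof of Lemma 4.2

Let $d_i=\theta_i-\bar\theta$ and $V_j=\mathbb E\|Y_j-\bar\theta\|^2$. At step $j$, write $u=Y_{j-1}-\bar\theta$, and let $\operatorname{avg}$ be the average over the unused workers. These form a uniformly random set of size at least $n/2$. Since $D\le1$,
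$$\operatorname{avg}\|d_i\|^2\le2D,\qquad\mathbb E\|\operatorname{avg}d_i\|^2\le2/n .$$
Given the past, the mean of $\langle u,G_{i_j}(Y_{j-1})\rangle$ is $\operatorname{avg}\langle u,Q_i(u-d_i)\rangle$. We show that its expectation is at least $\frac\mu2V_{j-1}-B$ for a suitable $B$.

**Case (a).** We have $\|\operatorname{avg}Q_id_i\|\le\chi\sqrt{2D}+2\|\operatorname{avg}d_i\|$. Young's inequality then gives $B=(2\chi^2D+8/n)/\mu$.

**Case (b).** The bound $\|I-Q_i^\top\|\le1$ gives $\|Q_i^\top u\|^2\le2\langle u,Q_iu\rangle$. Hence
$$\langle u,Q_id_i\rangle\le\tfrac14\|Q_i^\top u\|^2+\|d_i\|^2\le\tfrac12\langle u,Q_iu\rangle+\|d_i\|^2,$$
and we may take $B=2D$.

In both cases, since $\Pi$ is nonexpansive and fixes $\bar\theta$,
$$j(j+1)V_j\le j(j-1)V_{j-1}+4jB/\mu+4W/\mu^2 .$$
Summing over $j\le\lceil n/2\rceil$ gives $\mathbb E\|Y-\bar\theta\|^2\le2B/\mu+8W/(\mu^2n)$. $\square$

A single sample can also act as a worker, with $G(\theta)=A_c\theta-b_c$. For such workers, part (a) applies with
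$$\mu=a,\qquad\chi=2\zeta,\qquad W=10\sigma^2.\tag{1}$$

### Personalization

The next lemma combines the median trick of Nemirovski and Yudin (1983) with a standard shrinkage step. We identify $Y$ with $(Y,\dots,Y)$.

**Lemma A.1.** *Let $Y$ be any estimator in the unit ball. Using only $a$, $\sigma$ and the data, one can construct $\hat\theta$ with*
$$\mathbb E|\hat\theta-\theta^\star|_N^2\lesssim\min\big\{1,\ v,\ v/N+\mathbb E|Y-\theta^\star|_N^2\big\}.$$

*Proof.* If $v\ge1/2$, return $Y$. Otherwise $T>8$, and each agent splits its data into five blocks of size at least $T/10$. On each block it runs the server recursion alone, with the workers (1) and $D=0$. This gives five independent estimates with mean squared error at most $960v$.

Let $X_c$ be the estimate at the center of the smallest ball that is centered at one of the five and contains three of them. If three estimates are within $t$ of $\theta_c^\star$, this ball has radius at most $2t$ and contains one of those three. Therefore
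$$\mathbb P(\|X_c-\theta_c^\star\|>3t)\le10\,(960v/t^2)^3 .$$
Integrating gives $\mathbb E\|X_c-\theta_c^\star\|^4\le C_2^2v^2$ for a universal $C_2$.

Let $S=|X-\theta^\star|_N^2$ and $\varrho^2=2C_2v$. Then $\mathbb ES\le C_2v$ and $\operatorname{Var}S\le C_2^2v^2/N$. The inequality $(y-t)_+\le y^2/(4t)$ gives $\mathbb E(S-\varrho^2)_+\le C_2v/(4N)$.

Let $\hat\theta$ be the projection of $Y$ onto the $|\cdot|_N$-ball of radius $\varrho$ around $X$. That is,
$$\hat\theta_c=\beta X_c+(1-\beta)Y,\qquad\beta=\big(1-\varrho/|X-Y|_N\big)_+ .$$
Then $|\hat\theta-\theta^\star|_N\le\min\{2,\varrho+\sqrt S\}$. Since the projection is nonexpansive, we also have $|\hat\theta-\theta^\star|_N\le|Y-\theta^\star|_N+(\sqrt S-\varrho)_+$. We conclude using $(\sqrt S-\varrho)_+^2\le(S-\varrho^2)_+$. No independence between $X$ and $Y$ is needed. $\square$

### Proof of Theorem 4.5

We have $|Y-\theta^\star|_N^2\le\|Y-\bar\theta\|^2+\Delta$. By Lemma A.1, it suffices to bound $\mathbb E\|Y-\bar\theta\|^2$. For $T=1$, use the workers (1).

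For $T\ge2$, let $T_0=\min\{T,\lfloor a^{-2}\rfloor\}$ and split each agent into $\lfloor T/T_0\rfloor$ workers of $T_0$ samples. The workers' solutions have average $\bar\theta$ and variance at most $\Delta$, and $nT_0\ge NT/2$. Take
$$A_0=0,\qquad m=1,\qquad k=\lfloor T_0/2\rfloor,\qquad\eta=1/(2\sqrt{T_0}).$$
Lemma 4.1 gives $\mu=k\eta a/4\asymp a\sqrt{T_0}$ and $W\lesssim\sigma^2$. Thus $(W+2)/(\mu^2n)\lesssim v/N$ and $1/\mu\lesssim1+1/(a\sqrt T)$.

Here $M_c=I-\eta\bar A_c+\eta^2\bar A_c^2$, so $\|M_c-M_{c'}\|\le4\eta\zeta$. These matrices are contractions, so we may take $\chi=4k\eta\zeta=16\mu\zeta/a$. Both parts of Lemma 4.2 apply to the same $Y$, and together they give the claim. $\square$

### Proof of the upper bound in Theorem 4.3

Theorem 4.5 gives the result if $N=1$ or $T\ge a^{-2}$. In the other cases it gives every term of $R$ except the infimum. So let $N\ge2$ and $T<a^{-2}$, and fix an admissible pair $(k,\tau)$. We must show that
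$$\mathfrak R\lesssim\Delta+\Delta/(a\tau)+\Psi(k,\tau).$$
Since $1/a>\sqrt T$, the monotonicity of $\Psi$ lets us assume $\tau\le1/a$.

Let $A_0$ be the average of all matrices observed by the first $\lfloor N/2\rfloor$ agents. Then $\|\mathbb EA_0-\bar A_c\|\le2\zeta$ for every $c$. By Lemma E.1 and the condition on $d$,
$$\mathbb P(\|A_0-\mathbb EA_0\|>a)\le2d\,e^{-a^2NT/9}\le e^{-a^2NT/18}\le18v/N .$$
The loss is always at most $4$ (output $0$ if $I+\eta A_0$ is singular), so this event contributes $O(v/N)$.

Condition on a value of $A_0$ outside this event. Use each remaining agent as one worker, with $\eta=\tau/(10k)$ and $m=\lfloor T/(2k)\rfloor\ge T/(4k)$. Then
$$\eta(2\zeta+a)\le\tfrac3{10},\qquad k\eta a\le\tfrac1{10},\qquad25\eta^2/m\le\tau^2/(kT).$$
The workers' solutions have variance at most $2\Delta$, and their average is within $\sqrt{2\Delta}$ of $\bar\theta$. Return $Y$ to every agent. Lemma 4.1 and Lemma 4.2(b), with $\mu=a\tau/40$, give the claim. $\square$

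## Appendix B: Proofs of the Lower Bounds

### B.1 Reduction to testing

A *prior* $\pi$ is a distribution on single-agent problems satisfying A1 and A2. We write $f_\pi$ for the law of the $T$ samples of an agent drawn from $\pi$. We say that $\pi$ *fits $(\zeta,\Delta)$ with center $\vartheta$* if its mean matrices are pairwise within $\zeta$ and $\mathbb E_\pi\|\theta^\star-\vartheta\|^2\le\Delta/8$. For two priors, $\mathrm{TV}$ denotes the total variation distance between $f_{\pi_0}^{\otimes N}$ and $f_{\pi_1}^{\otimes N}$.

**Lemma B.1.** *For $i=0,1$, let $\pi_i$ fit $(\zeta_i,\Delta_i)$ with center $\vartheta_i$. Put $g=\|\vartheta_0-\vartheta_1\|$. If $\Delta_0,\Delta_1\le g^2/16$ and $\mathrm{TV}\le1/2$, then every estimator has worst-case risk at least $g^2/128$ on $\mathcal P(\zeta_0,\Delta_0)\cup\mathcal P(\zeta_1,\Delta_1)$.*

*Proof.* Draw $i$ uniformly, and then draw $N$ agents independently from $\pi_i$. By Markov's inequality, $|\theta^\star-\vartheta_i|_N^2\le\Delta_i$ with probability at least $7/8$. On this event the instance lies in $\mathcal P(\zeta_i,\Delta_i)$ and $|\theta^\star-\vartheta_i|_N\le g/4$.

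The test that selects the center closest to $\hat\theta$ errs with probability at least $(1-\mathrm{TV})/2\ge1/4$. Both events hold with probability at least $1/8$, and then $|\hat\theta-\theta^\star|_N\ge g/4$. $\square$

### B.2 A family of rotating systems

Identify $\mathbb R^2$ with $\mathbb C$. For $d>2$, use $A=aI$ and $b=0$ on the other coordinates. Fix $b_0\in\mathbb R$.

To a *type* $(\omega,y)\in\mathbb R^2$ associate $z=(2\omega,2y/\sigma)$, and assume $\|z\|_1\le1/2$. An agent of this type draws $Z\in\{\pm1\}^2$ with probabilities $(1+\langle z,Z\rangle)/4$ and observes
$$A=a+\tfrac{\mathrm i}2Z_1,\qquad b=b_0+\tfrac\sigma2Z_2 .$$
Since $\mathbb EZ=z$, its system has
$$\bar A=a+\mathrm i\omega,\qquad\bar b=b_0+y,\qquad\theta^\star=\frac{b_0+y}{a+\mathrm i\omega}.$$
A1 holds. A2 holds whenever $|\theta^\star|\le1$, because the noise then has $L^2$ norm at most $\frac12+\frac\sigma2\le\sigma$.

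**Lemma B.2.** *Let $\pi_0,\pi_1$ be priors on types with $\|z\|_1\le r\le1/2$ and $\int z\,d(\pi_0+\pi_1)=0$. With $q=Tr^2$ and the Euclidean norm on tensors,*
$$\mathrm{TV}^2\le Ne^{q}\sum_{j=1}^T\frac{T^j}{j!}\Big\|\int z^{\otimes j}\,d(\pi_0-\pi_1)\Big\|^2 .$$

*Proof.* Take densities and expectations with respect to the uniform law on $(\{\pm1\}^2)^T$. A type has density $L_z=\prod_t(1+\langle z,Z^t\rangle)$, and $\mathbb EL_zL_{z'}=(1+\langle z,z'\rangle)^T$. Hence
$$\mathbb E(f_{\pi_0}-f_{\pi_1})^2=\sum_{j=1}^T\binom Tj\Big\|\int z^{\otimes j}\,d(\pi_0-\pi_1)\Big\|^2 .$$
For $|t|\le1/2$ we have $\log(1+t)\ge t-t^2$. Jensen's inequality and the centering assumption then give $(f_{\pi_0}+f_{\pi_1})/2\ge e^{-q}$ pointwise. So $(\sqrt{f_{\pi_0}}-\sqrt{f_{\pi_1}})^2\le e^q(f_{\pi_0}-f_{\pi_1})^2$, and Lemma E.3 concludes. $\square$

**Mirror pairs.** Take $b_0=0$ and let $\pi_1$ be the image of $\pi_0$ under $y\mapsto-y$, which negates all solutions. Suppose that $\int\omega\,d\pi_0=0$. Suppose also that $\pi_0$ integrates to zero every polynomial in $(\omega,y)$ that is odd in $y$ and has degree at most $J$.

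Then the terms $j\le J$ in Lemma B.2 vanish. With $\bar y=\int|y|\,d\pi_0$, the tensor of order $j$ has norm at most $4jr^{j-1}\bar y/\sigma$. Using $j\le2^{j-1}$ and $\sum_{i\ge J}t^i/i!\le e^tt^J/J!$, we obtain
$$\mathrm{TV}^2\le\frac{16NT\bar y^2}{\sigma^2}\,e^{3q}\,\frac{(2q)^J}{J!},\qquad\text{and }\mathrm{TV}=0\text{ if }J\ge T.\tag{2}$$

### B.3 Proof of the lower bound in Theorem 4.3

**Step 1: the two classical terms.** Let $\pi_0$ be the point mass at the type $(0,a\delta)$, whose solution is $\delta$. For its mirror pair, (2) with $J=0$ and $r=2a\delta/\sigma$ gives
$$\mathrm{TV}^2\le16N(\delta^2/v)\,e^{12\delta^2/v}.$$
This is at most $1/4$ for $\delta^2=\min\{1,v/N\}/100$. Lemma B.1 gives $\mathfrak R\gtrsim\min\{1,v/N\}$.

Next, give the agents types $(0,\pm a\delta)$ with independent uniform signs, where $\delta^2=\min\{1,v,\Delta\}/100$. All these instances lie in $\mathcal P(\zeta,\Delta)$. The other agents' data carry no information on the sign of agent $c$. By the same bound with $N=1$, this sign is misidentified with probability at least $1/4$. Hence $\mathfrak R\gtrsim\min\{1,v,\Delta\}$.

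**Step 2: the remaining case.** Fix $\kappa=2^{-15}$. Step 1 proves the theorem unless
$$R\ge16\kappa^{-2}(\Delta+v/N),$$
which we now assume. Then $\mathcal H\ge R/2$, and in particular $\Delta>0$. Set
$$\delta=\kappa\sqrt R,\qquad\tau=\frac{4\Delta}{aR},\qquad x=\frac{\tau^2}T,\qquad\Lambda=\frac{NR}v .$$
Note that $\Delta\le\delta^2/16$ and $a\tau\le\kappa^2/4$. Since $\Delta/(a\tau)=R/4$, the inequality $\mathcal H\ge R/2$ implies
$$\zeta^2\ge2a/\tau,\qquad\Psi(k,\tau')\ge R/4\quad\text{for all admissible }(k,\tau')\text{ with }\tau'\ge\tau.\tag{3}$$

If $T\ge2$, then $x\ge1/16$. Otherwise the admissible pair $(\lfloor T/2\rfloor,\sqrt T/4)$, for which $\Psi\le16e^{1/8}v/N$, would contradict (3).

In each case below, we construct a mirror pair with $\mathrm{TV}\le1/2$ that fits $(\zeta,\Delta)$ with centers $\pm\vartheta$, where $|\vartheta|\ge\delta/2$. Lemma B.1 then gives $\mathfrak R\ge\delta^2/128\asymp R$.

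**Step 3: the case $T=1$ or $\tau\zeta\le1$.** Let $\pi_0$ be uniform on the two types $\pm(L,\delta L)$, where
$$L^2=8a^2\delta^2/\Delta=32\kappa^2a/\tau .$$
We have $L\ge a$, and (3) gives $L\le4\kappa\zeta$. So $2L\le\zeta$, and we may take $r=4L\le1/2$. The two solutions have modulus at most $\delta$ and equal
$$\vartheta\pm\frac{\delta aL}{a^2+L^2},\qquad\text{where }\vartheta=-\frac{\mathrm i\,\delta L^2}{a^2+L^2}.$$
Thus $|\vartheta|\ge\delta/2$ and $|\theta^\star-\vartheta|^2\le\delta^2a^2/L^2=\Delta/8$.

Bound (2) applies with $J=1$ and $\bar y=\delta L$. If $T=1$, then $\mathrm{TV}=0$. If $T\ge2$, then $q=512\kappa^2a\tau/x\le1$, and
$$\mathrm{TV}^2\le512e^3\,\frac{NT^2\delta^2L^4}{\sigma^2}\le2^{24}\kappa^6\,\frac\Lambda x .$$
The pair $(1,\tau)$ is admissible, so (3) gives $\Lambda\le4(1+x)^2/x\le4\cdot17^2x$. Hence $\mathrm{TV}^2\le1/4$.

**Step 4: the case $T\ge2$ and $\tau\zeta>1$.** Put
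$$k=\lceil\tau\zeta\rceil\le2\tau\zeta,\qquad\ell=\min\{k,\lceil x\rceil\},\qquad J=64\ell,\qquad w=17x/\ell\ge1 .$$
We first check that
$$J\ge T\qquad\text{or}\qquad\Lambda\le64(ew)^{2\ell}.\tag{4}$$
If $k>T/2$, then $\zeta\le2$ gives $\tau>T/8$. So $x>T/64$ and $J>T$. Otherwise $(k,\tau)$ is admissible, and (3) gives $\Lambda\le64(1+x/k)^{2k}$. The last factor is at most $(2w)^{2\ell}$ if $\ell=k$, and at most $e^{2\ell}$ if $\ell=\lceil x\rceil$. This proves (4).

*Construction of the prior.* Let $L=\kappa J/\tau$, so that $2a\le L\le128\kappa\zeta$. By Bernstein's inequality (Lemma E.2), every polynomial $f$ of degree at most $J$ satisfies
$$|f(0)-f(-a)|\le p\max_{[-L,L]}|f|,\qquad p=\frac{2aJ}L=\frac{8\Delta}{\kappa R}.$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\lambda=\lambda^+-\lambda^-$ on $[-L,L]$, with $|\lambda|([-L,L])\le p$, such that $f(0)-f(-a)=\int f\,d\lambda$ for all these $f$.

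Form a measure on types from three parts:

- a unit mass at $(0,\delta a)$;
- the measure $\lambda^-$, placed on the types $(\omega,\delta(a+\omega))$;
- the measure $\lambda^+$, placed on the types $(\omega,-\delta(a+\omega))$.

Let $\Phi(\omega,y)$ be odd in $y$ and of degree at most $J$, and put $f(\omega)=\Phi(\omega,\delta(a+\omega))$. The integral of $\Phi$ is
$$f(0)-\int f\,d\lambda=f(-a)=\Phi(-a,0)=0 .$$
Normalize this measure and symmetrize it under $(\omega,y)\mapsto(-\omega,y)$ to obtain $\pi_0$. Both operations preserve the vanishing of these integrals, and now $\int\omega\,d\pi_0=0$.

*The prior fits.* The mean matrices are pairwise within $2L\le\zeta$. All solutions have modulus at most $\sqrt2\,\delta$, and the solution equals $\delta$ with probability at least $1-p$. Therefore
$$\mathbb E|\theta^\star-\delta|^2\le6p\delta^2=48\kappa\Delta\le\Delta/8 .$$

*The two priors are indistinguishable.* If $J\ge T$, then $\mathrm{TV}=0$. Otherwise the second bound in (4) holds. We may take $r=4L\le1/2$, and then
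$$\bar y\le\delta a+\tfrac32p\delta L\le4\delta aJ,\qquad q=\frac{16\kappa^2J^2}x=\frac{17408\,\kappa^2J}w\le\frac{\kappa J}w .$$
Insert these in (2), and use $J^2\le4^J$, $e^{3q}\le e^J$ and $J!\ge(J/e)^J$. This gives
$$\mathrm{TV}^2\le256\kappa^2\Lambda\Big(\frac{8e^2\kappa}w\Big)^J\le2^{14}\kappa^2(ew)^{2\ell-J}\le\frac14 .\qquad\square$$

### B.4 Proof of Theorem 4.6

The condition on $T$ implies $N^{1/4}\ge8s^{-4}$, $a\le s^3/4$ and $a^2NT\ge\sqrt N\ge18\log4$. Write $\mathcal P_i=\mathcal P(\zeta_i,\Delta_i)$.

**Each class has small risk.** The pair $(k,\tau)=(1,1/\zeta_i)$ is admissible for $\mathcal P_i$. It gives $\Delta_i/(a\tau)=16s$ and
$$\Psi(1,1/\zeta_i)\le\frac{2\zeta_i^2}{a^2N}+\frac2{a^2\zeta_i^2NT^2}\le\frac8{s^6N}+\frac{s^2}{2a^4NT^2}\lesssim s .$$
Theorem 4.3 gives minimax risk $O(s)$.

**Their union has constant risk.** Take $b_0=a$ and $y=0$, so that $\theta^\star=a/(a+\mathrm i\omega)$. Define two priors.

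- Under $\pi_0$, $\omega=\pm a/s$ with equal probabilities. Then $|\theta^\star|\le s$, so $\pi_0$ fits $(\zeta_0,\Delta_0)$ with center $0$.
- Under $\pi_1$, $\omega=\pm a/s^3$ with probability $s^4/2$ each, and $\omega=0$ otherwise. Then $\mathbb E|\theta^\star-1|^2\le s^4$, so $\pi_1$ fits $(\zeta_1,\Delta_1)$ with center $1$.

Both laws of $\omega$ are symmetric with variance $a^2/s^2$, so their first three moments agree. Take $r=2a/s^3\le1/2$. For $j\ge4$, both $j$-th moments of $z_1$ lie in $[0,s^4r^j]$. Moreover, $q=4Ta^2/s^6\le1/(2s^2N^{1/4})\le1/2$. Lemma B.2 gives
$$\mathrm{TV}^2\le Ns^8e^{2q}\frac{q^4}{24}\le\frac e{384}<\frac14 .$$
Lemma B.1 with $g=1$ concludes. $\square$

## Appendix C: Sample Complexity

### Proof of Corollary 4.4

Let $C_0\ge1$ bound the constants in Theorems 4.3 and 4.5, and take $C$ large compared with $C_0$.

**(a)** If $\mathfrak R\le\epsilon$, then $\min\{1,v/N\}\le C_0\epsilon<1$, which gives the lower bound. For the upper bound, apply Theorem 4.5 with $T\ge\max\{2,C^2\tau_\epsilon^2/\Gamma\}$. Then $v/N\le\epsilon/C^2$. Moreover, either $\zeta^2\Delta/a^2\le\epsilon/C$, or $\Gamma\le e^2$ and $\Delta/(a\sqrt T)=\epsilon\tau_\epsilon/\sqrt T\le e\epsilon/C$.

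**(b)** We have
$$\frac\Delta{a\tau}=\frac{\epsilon\tau_\epsilon}\tau,\qquad\Psi(k,\tau)=\frac{\epsilon\tau_\epsilon^2}{\Gamma\tau^2}\Big(1+\frac{\tau^2}{kT}\Big)^{2k}.$$
With $k=\lceil\tau\zeta\rceil$, the inequality $T\ge F(\tau)$ is equivalent to
$$T\ge2k\qquad\text{and}\qquad\big(1+\tau^2/(kT)\big)^{2k}\le\Gamma.\tag{5}$$
If (5) holds for $\tau=C\tau_\epsilon$, then $v/N\le\Psi\le\epsilon/C^2$. So $R\le4\epsilon/C$ and $a^2NT\ge C^2/\epsilon\ge18\log(2d)$. This gives $\mathfrak R\le\epsilon$.

Conversely, suppose $\mathfrak R\le\epsilon$, so that $R<C\epsilon\le1$. We prove (5) for $\tau_0=\tau_\epsilon/C$ and $k_0=\lceil\tau_0\zeta\rceil$. Its second inequality holds whenever $T\ge\tau_0^2$, since $\Gamma\ge e^2$.

If $v<1$, then $T>a^{-2}\ge\max\{\tau_0^2,2k_0\}$, because $\tau_0\le1/(C^2a)$. So (5) holds.

If $v\ge1$, then $\mathcal H<C\epsilon\le\zeta^2\Delta/a^2$. Hence some admissible $(k,\tau)$ has $\tau\ge\tau_0$ and $\Psi(k,\tau)\le C\epsilon$. This gives $T\ge2k\ge2k_0$. If also $T<\tau_0^2$, monotonicity gives $\Psi(k_0,\tau_0)\le C\epsilon$, which implies the second inequality of (5). $\square$

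### The claim after Theorem 4.5

Let $\zeta=2$. An admissible pair has $\tau\le T/4$, so $x=\tau^2/T\le\tau/4\le k$. Hence $\Psi\ge(v/N)e^x/x$. A pair can affect $R$ only if $\Psi\le v$, which forces $x\lesssim\log(eN)$. Therefore
$$R\gtrsim\min\Big\{1,\ v,\ \frac vN+\Delta+\frac\Delta{a\sqrt{T\log(eN)}}\Big\}.$$

## Appendix D: Application to Personalized Federated TD Learning

### Proof of the upper bound in Theorem 5.1

Let $U=\varphi(S)^\top u$ and $U'=\varphi(S')^\top u$, which have the same law. Then
$$\langle u,\bar A_cu\rangle=\mathbb EU^2-\gamma\mathbb EUU'\ge a\|u\|^2,\qquad\mathbb E\|A_cu\|^2\le\mathbb E(U-\gamma U')^2\le2\langle u,\bar A_cu\rangle .$$
Also, $\varepsilon_c=A_c\theta_c^\star-b_c$ is centered and $\|\varepsilon_c\|\le3$. A TD step of size $1/2$, with mean matrix $M_c=I-\bar A_c/2$, therefore satisfies
$$\|M_cu\|^2\le(1-a/2)\|u\|^2,\qquad\mathbb E\|u-\tfrac12(A_cu+\varepsilon_c)\|^2\le\|u\|^2+5 .$$

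Split each agent into workers of $T_0=\min\{T,\lfloor1/a\rfloor\}$ samples, and let each worker return the displacement of $T_0$ such steps. Both parts of Lemma 4.2 apply, with $\mu=aT_0/8$, $W=26T_0$ and $\chi=T_0\zeta$. They give
$$\mathbb E|Y-\theta^\star|_N^2\lesssim\frac vN+\Delta+\Delta\min\Big\{\frac{\zeta^2}{a^2},\frac1{aT}\Big\}.$$
Finally, apply Lemma A.1 to the pairs $(A_c/2,b_c/2)$, which satisfy A1 and A2 with constants $a/2$ and $\sigma=3/2$. $\square$

### Proof of the lower bound in Theorem 5.1

**The processes.** The state is $(s,t)\in\{\pm1\}^2$, the feature is $s$, and the reward is $(1+st)/2$. At each transition, $s$ flips with probability $\rho$, and $t$ is redrawn independently with mean $y$. With $a=1-\gamma$,
$$\bar A=a+2\gamma\rho,\qquad\bar b=y/2 .$$
For $\delta\le1/4$, the type $(\rho,\pm)$ has $y=\pm2\delta(a+2\gamma\rho)$, so its solution is $\pm\delta$. A sample consists of four independent variables: a uniform sign, a flip indicator, and two signs of mean $y$. The proof of Lemma B.1 applies unchanged to these instances.

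**The classical terms.** For $\rho=a$, the squared Hellinger distance between single samples of the two types is at most $4y^2\lesssim a^2\delta^2$. By Lemma E.3, the argument of Step 1 in Section B.3 gives the lower bounds $\min\{1,v/N\}$ and $\min\{1,v,\Delta\}$, up to constants.

**The amplified term.** Set
$$J=\min\{3T,\lceil\log N\rceil+5\},\qquad L=\frac J{100T},\qquad p=\frac{4aJ^2}L=400aTJ .$$
If $p>1/128$, then $\Delta/(aT\log(eN))\lesssim\Delta$ and the classical terms suffice. So assume $p\le1/128$, which implies $a\le L$ and $aT\le1$.

Let $\rho_0=-a/(2\gamma)\in[-a,0)$, and let $f$ have degree at most $J$ with $f(\rho_0)=0$. Markov's polynomial inequality (Lemma E.2) gives $\max_{[\rho_0,a]}|f|\le p\max_{[\rho_0,L]}|f|$. Since $p<1$, it follows that $|f(a)|\le p\max_{[a,L]}|f|$. As before, there is a signed measure $\lambda$ on $[a,L]$, with $|\lambda|([a,L])\le p$, such that $f(a)=\int f\,d\lambda$ for all these $f$.

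Let $\pi_0$ be the normalized sum of a unit mass at $(a,+)$, the measure $\lambda^-$ on the types $(\rho,+)$, and the measure $\lambda^+$ on the types $(\rho,-)$. Let $\pi_1$ be obtained by reversing all signs.

The difference between the $T$-sample laws of $(\rho,+)$ and $(\rho,-)$ is a polynomial $\sum_{j=1}^{3T}D_ju^j$ in $u=\rho-\rho_0$, with signed measures as coefficients. It has no constant term because $y=\pm4\gamma\delta u$. The $\ell^1$ norm of $D_j$ is at most twice the coefficient of $u^j$ in $(1+2a+2u)^T(1+u)^{2T}$. Hence $\|D_j\|_1\le2e^2(4T)^j/j!$.

The terms $j\le J$ cancel in $f_{\pi_0}-f_{\pi_1}$, so $\mathrm{TV}=0$ if $J=3T$. Otherwise, since $0\le u\le2L$,
$$\mathrm{TV}\le Ne^2\sum_{j>J}\frac{(8TL)^j}{j!}\le Ne^2\sum_{j>J}e^{-j}\le Ne^{2-J}\le\frac12 .$$

Finally, $\mathbb E_{\pi_0}|\theta^\star-\delta|^2\le4p\delta^2$. Take $\delta^2=\min\{1/16,\Delta/(32p)\}$ and apply Lemma B.1 with $g=2\delta$ and $\Delta_0=\Delta_1=32p\delta^2\le\Delta$. The risk is at least a constant times $\min\{1,\Delta/(aTJ)\}$. Since $J\lesssim\log(eN)$, combining this with the classical terms proves the theorem. $\square$

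## Appendix E: Technical Lemmas

We use three published results.

**Lemma E.1** (a special case of Tropp, 2012, Theorem 1.6). *Let $X_1,\dots,X_n$ be independent random $d\times d$ matrices with $\|X_i\|\le1$. For $0<t\le1/2$,*
$$\mathbb P\Big(\Big\|\frac1n\sum_i(X_i-\mathbb EX_i)\Big\|>t\Big)\le2d\,e^{-nt^2/3}.$$

**Lemma E.2** (Bernstein and Markov; DeVore and Lorentz, 1993, Chapter 4). *Let $f$ be a polynomial of degree at most $J$. If $|f|\le1$ on $[-L,L]$, then $|f'(\omega)|\le J/\sqrt{L^2-\omega^2}$ for $|\omega|<L$. If $|f|\le1$ on an interval of length $l$, then $|f'|\le2J^2/l$ on that interval.*

**Lemma E.3** (Tsybakov, 2009, Section 2.4). *For probability densities $f$ and $g$, the squared total variation distance between $f^{\otimes n}$ and $g^{\otimes n}$ is at most $n\int(\sqrt f-\sqrt g)^2$.*
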